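# Iteration Counts for FFT-Preconditioned Toeplitz-Block Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stack of $k$ two-level Toeplitz blocks of order $n^2$, Chan, Nagy and Plemmons proved that their Level-2 preconditioner leaves $O(n)$ outlying singular values if one generating function has no zeros. They inferred that conjugate gradients converge in $O(n)$ steps. We ask what the worst-case number of steps, in exact arithmetic, really is under this hypothesis.

For one block the inference fails. The two-pixel blur $\rho+zv$, $0<\rho<1$, needs asymptotically $\log(1/\rho)\,n^2/\log n$ steps. The order $n^2/\log n$ is exact for almost every real causal blur of any fixed width whose generating function is $z^{\omega_1}v^{\omega_2}$, $\omega_1,\omega_2\ge1$, times a function with positive real part. Among complex, absolutely summable, zero-free generating functions with a nonzero winding number, a Baire-generic one needs all $n^2$ steps for infinitely many $n$. These matrices are severely ill-conditioned, and the $O(n)$ bound is correct for a polynomially conditioned banded block. With two or more blocks, almost every stack of centered finite stencils needs only a bounded number of steps, with either the Level-1 or the Level-2 preconditioner.

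**Key Words.** Least squares, Toeplitz-block matrix, circulant preconditioner, conjugate gradients, winding number, lower bounds.

**AMS(MOS) Subject Classifications.** 65F10, 65F15, 47B35.

## 1 Introduction

This paper concerns the number of preconditioned conjugate gradient (PCG) steps needed to solve

$$\min\|b-Tx\|_2,\qquad T=\begin{bmatrix}T^{(1)}\\ \vdots\\ T^{(k)}\end{bmatrix},\tag{1}$$

where each $T^{(i)}$ is block-Toeplitz with Toeplitz blocks (BTTB) and acts on $n$-by-$n$ images.

Chan, Nagy and Plemmons [8] built two preconditioners for (1) from T. Chan's circulant approximation [10]. Suppose the generating sequences are absolutely summable and one generating function has no zeros. Their Theorem 2 shows that the Level-2 preconditioner clusters all but $O(n)$ singular values around one. The sentence following it concludes that PCG converges in $O(n)$ steps. (We use the numbering of the preprint version.)

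That hypothesis allows $T$ to be ill-conditioned. Indeed, the shift matrix appears in [8, §3.2] as an example whose Level-1 preconditioner is singular while its Level-2 preconditioner is well-conditioned. For well-conditioned $T$ the number of steps is bounded anyway, so the $O(n)$ bound has content only for ill-conditioned $T$. We ask whether it is true there, and if not, what replaces it. Table 1 gives the answers.

| Problem | Steps | Result |
|---|---|---|
| $k=1$, banded, zero-free, $\kappa(T)\le n^{O(1)}$ | $O(n)$ | Theorem 1 |
| $k=1$, $f=\rho+zv$, $0<\rho<1$ | $\sim\log(1/\rho)\,n^2/\log n$ | Theorem 2 |
| $k=1$, almost every real causal blur satisfying (6) | $\asymp n^2/\log n$ | Theorem 3 |
| $k=1$, Baire-generic complex zero-free $f$ with nonzero winding | $n^2$, infinitely often | Theorem 4 |
| $k\ge2$, almost every stack of centered finite stencils | $O(1)$ | Theorem 5 |

*Table 1. Worst-case number of Level-2 PCG steps for a fixed tolerance.*

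The mechanism is as follows. Winding produces about $n$ exponentially small outliers on widely different scales. A residual polynomial that removes them has size $e^{cn^2}$ on the cluster. The cluster has radius of order $1/n$, so each further step gains only a factor of order $n$. To turn this into a lower bound, we must prove that the outliers are well separated and that the cluster contains of order $n^2$ well separated eigenvalues. A clustering theorem gives neither fact.

Upper bounds that charge extra steps for small outliers go back to Axelsson and Lindskog [2]. The 1-D analysis in [9] accordingly assumes $\kappa(T)=O(n^\alpha)$. Serra Capizzano and Tyrtyshnikov [17] showed that order $n$ outliers are in general unavoidable for circulant-like preconditioners. Beckermann and Kuijlaars [4] related convergence to the logarithmic energy of the spectrum. The link between winding numbers and small singular values is the splitting phenomenon of Roch and Silbermann [16], studied in two dimensions by Sirker [18]. We know of no earlier lower bound exceeding the order $n$ under the hypothesis of [8].

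In §2 we fix notation and prove general bounds. The main results, for one banded block, are in §3. Absolutely summable sequences are treated in §4 and stacks in §5. Final comments are in §6.

## 2 The Preconditioners and the Iteration Count

We write generating functions as $f(z,v)=\sum t_{\mu\nu}z^\mu v^\nu$, with $|z|=|v|=1$ unless stated otherwise. Those with $\|f\|=\sum|t_{\mu\nu}|<\infty$ form the Wiener algebra $\mathcal W$. A zero-free $f$ has winding numbers $\omega=(\omega_1,\omega_2)$ in $z$ and $v$. We call $f$ *banded* if it has finitely many terms, and *causal* if it is a polynomial in $z,v$.

The BTTB matrix of $f$ is $[t_{P-P'}]$, with $P,P'\in\Omega=\{0,\dots,n-1\}^2$. Its approximation $c_2(\cdot)$ is periodic convolution with the coefficients

$$(1-|\mu|/n)_+(1-|\nu|/n)_+\,t_{\mu\nu}.$$

The approximation $c_1(\cdot)$ weights and periodizes the second direction only. The Level-1 and Level-2 preconditioners satisfy

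$$R^*R=\sum_i c_1(T^{(i)})^*c_1(T^{(i)}),\qquad C^*C=\sum_i c_2(T^{(i)})^*c_2(T^{(i)}).$$

Put $H=C^{-*}T^*TC^{-1}$. For $T$ of full column rank and $0<\epsilon<1$, let $J_n(\epsilon)$ be the least $j$ such that the PCG iterates satisfy $\|T(x-x_j)\|_2\le\epsilon\|T(x-x_0)\|_2$ for every $b$. By Greenbaum [12], $J_n(\epsilon)$ is the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\epsilon$ on the spectrum of $H$.

Until §5 we take $k=1$, let $f$ be zero-free, and write $S=c_2(T)$. The eigenvalues of $S$ are values of Fejér means of $f$, so $S^{\pm1}$ and $C^{\pm1}$ are uniformly bounded for large $n$. The letters $M,c$ denote positive constants, independent of $n$, which may change from line to line.

**Lemma 1** *If $f$ is banded, then $\|H\|_2\le M$, and at most $Mn$ eigenvalues of $H$ lie outside $[1-M/n,\,1+M/n]$.*

**Proof:** Periodic convolution with $t$ differs from $T$ in $O(n)$ rows and from $S$ by $O(1/n)$ in norm. Hence $T^*T-S^*S$ is the sum of a matrix of rank $O(n)$ and one of norm $O(1/n)$. □

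**Theorem 1** *Let $f$ be banded and zero-free, and let $T$ be nonsingular. For large $n$,*

$$J_n(\epsilon)\le\frac{\log(1/\det H)+\log(1/\epsilon)}{\log n-M}+Mn.\tag{2}$$

*Here $H$ may be replaced by any direct summand with the same set of eigenvalues. For fixed $\epsilon$, it follows that $J_n(\epsilon)=O(n)$ if $\kappa(T)\le n^{O(1)}$, and that $J_n(\epsilon)=O(n^2/\log n)$ if $f$ is causal with $t_{00}\ne0$.*

**Proof:** As in [2], take $p(\lambda)=(1-\lambda)^q\prod(1-\lambda/\lambda_i)$, with the product over the outliers of Lemma 1. On the cluster, $|1-\lambda/\lambda_i|\le M/\lambda_i$. The clustered eigenvalues have product at most $e^{Mn}$. Thus $|p|\le(M/n)^qe^{Mn}/\det H$ on the spectrum, which gives (2).

Lemma 1 also gives $\log(1/\det H)\le Mn(1+\log\kappa(T))$. In the causal case $T$ is triangular, so $\det H\ge(|t_{00}|/\|f\|)^{2n^2}$. □

For lower bounds we use interpolation. For a finite set $\Sigma$ of positive numbers, define

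$$\mathcal L(\Sigma)=\sum_{\lambda\in\Sigma}\ \prod_{\lambda'\in\Sigma\setminus\{\lambda\}}\frac{\lambda'}{|\lambda'-\lambda|}.$$

**Lemma 2** *If $p(0)=1$, $\deg p\le|\Sigma|$ and $0\le\lambda_*\le\min\Sigma$, then*

$$|1-p(\lambda_*)|\le\frac{\lambda_*\,\mathcal L(\Sigma)}{\min\Sigma}\Big(1+\max_\Sigma|p|\Big).$$

*Hence $J_n(\epsilon)>|\Sigma|$ if $\lambda_*$ and the points of $\Sigma$ are eigenvalues of $H$ and $\lambda_*\mathcal L(\Sigma)/\min\Sigma<(1-\epsilon)/2$.*

**Proof:** Apply Lagrange's formula on $\Sigma$ to $(1-p(\lambda))/\lambda$, and use $|\lambda'-\lambda_*|\le\lambda'$. □

**Lemma 3** *Let $T$ be real and nonsingular. Suppose that for all large $n$, $H$ has nonempty sets of eigenvalues $\Sigma_0\subset(0,n^{-3}]$ and $\Sigma_1\subset[1/2,2]$ such that:*

- *$|\Sigma_0|\le n$, and consecutive points of $\Sigma_0$ have ratio at least $1+c$;*
- *$\lambda_{\min}(H)\le e^{-c\sqrt n}\min\Sigma_0$;*
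- *for every $\lambda\in\Sigma_1$,*

$$\prod_{\lambda'\in\Sigma_1\setminus\{\lambda\}}|\lambda-\lambda'|\ \ge\ 4^n\,2^{|\Sigma_1|}\prod_{\lambda'\in\Sigma_0}\lambda'.\tag{3}$$

*Then $J_n(\epsilon)>|\Sigma_1|$ for each fixed $\epsilon$ and large $n$. Moreover, if $b$ is standard Gaussian and $x_0=0$, then $\max_{j\le|\Sigma_1|}\|x_j\|_2/\|x\|_2\to0$ in probability.*

**Proof:** Let $\Sigma=\Sigma_0\cup\Sigma_1$. In the term of $\mathcal L(\Sigma)$ belonging to $\lambda\in\Sigma_0$, the factors from $\Sigma_0$ have product at most $\prod_{r\ge1}(1-(1+c)^{-r})^{-2}$. Those from $\Sigma_1$ have product at most $(1-2n^{-3})^{-n^2}$. For $\lambda\in\Sigma_1$, each factor from $\Sigma_0$ is at most $4\lambda'$, so (3) makes the term at most one. Thus $\mathcal L(\Sigma)\le Mn^2$, and Lemma 2 gives the first assertion.

Let $\beta_i$ be the coordinates of $b$ in the left singular vectors of $TC^{-1}$. With probability tending to one, $n^{-3}\le|\beta_i|\le n$ for all $i$. Since $\|b-Tx_j\|_2\le\|b\|_2$, the residual polynomial satisfies $|p_j|\le n^5$ on the spectrum.

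In the right singular vectors, $Cx_j$ has coordinates $(1-p_j(\lambda_i))\beta_i\lambda_i^{-1/2}$. Using Lemma 2 for $\lambda_i\le\min\Sigma$, we get $\|Cx_j\|_2\le Mn^9(\min\Sigma)^{-1/2}$. On the other hand, $\|Cx\|_2\ge n^{-3}\lambda_{\min}^{-1/2}$. □

## 3 Convergence Analysis for One Banded Block

### 3.1 The Two-Pixel Blur

Let $Z_n$ be the lower shift and $\Pi$ the cyclic shift of order $n$. We first locate many eigenvalues inside the cluster, in the generality needed in §3.2.

**Lemma 4** *Let $f=z^{\omega_1-1}v^{\omega_2-1}(\rho+zv)$, with $\omega_1,\omega_2\ge1$ and $0<\rho<1$. For large $n$, $H$ has at least $cn^2$ eigenvalues in $[1-M/n,1+M/n]$ at mutual distances at least $c/n^3$.*

**Proof:** Both $T^*T$ and $S^*S$ preserve each cyclic diagonal $\{(r,\,r-j\bmod n):r\in\mathbb Z_n\}$. On this diagonal, $Z_n\otimes Z_n$ acts as $Z_j\oplus Z_{n-j}$, and

$$S^*S=\theta_0^2(\rho+\theta\Pi)^*(\rho+\theta\Pi),\qquad\theta_0=1+O(n^{-1}),\quad\theta=1-\tfrac2n+O(n^{-2}).$$

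Take $j$ such that $L_1=j-\omega_2$ lies in $[n/4,n/2]$, and put $L_2=n-\omega_1-j$. Let $a_r=e_{r-1}+\rho e_r$ be the rows of $\rho+\Pi$. Then $T^*T=\sum_ra_ra_r^T-B$, where

$$B=\Big(\sum_{r=j-\omega_2+1}^{j}a_ra_r^T-\rho^2e_je_j^T\Big)+\Big(\sum_{r=n-\omega_1+1}^{n}a_ra_r^T-\rho^2e_ne_n^T\Big),$$

with indices modulo $n$. The vectors in each bracket form a basis of the sites on which they are supported. So $B$ is a fixed nonsingular matrix on $\omega_1+\omega_2+2$ *cut sites*. The other sites form two paths, with $L_1-1$ and $L_2-1$ vertices.

For $\pi/4\le\phi\le3\pi/4$, put

$$\lambda(\phi)=\frac{|\rho+e^{i\phi}|^2}{\theta_0^2|\rho+\theta e^{i\phi}|^2}=\frac{1-\eta/\rho}{\theta\theta_0^2},\qquad\eta=-\frac{\rho(1-\theta)(\theta-\rho^2)}{|\rho+\theta e^{i\phi}|^2}.$$

Then $\lambda=1+O(1/n)$, $\lambda'\ge c/n$, $-M/n\le\eta<0$, and

$$T^*T-\lambda(\phi)S^*S=\eta\,(\Pi+\Pi^T-2\cos\phi)-B.\tag{4}$$

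The restriction of (4) to the two paths has $\lfloor L_1\phi/\pi\rfloor+\lfloor L_2\phi/\pi\rfloor$ negative eigenvalues. On path $i$, the corner entries of its inverse are at most $1/|\eta\sin L_i\phi|$ in modulus.

Call $\phi$ admissible if $|\sin L_i\phi|\ge A/n$ for $i=1,2$. The Schur complement of (4) on the cut sites is then $-B+O(1/n)+O(1/A)$. For a large constant $A$ it has the inertia of $-B$. By additivity of inertia, the number of eigenvalues of the pencil below $\lambda(\phi)$ is

$$\lfloor L_1\phi/\pi\rfloor+\lfloor L_2\phi/\pi\rfloor+\text{constant}.$$

Every point $\pi s/L_1\in[\pi/3,2\pi/3]$ has admissible points on both sides within distance $M/n^2$. Hence $H$ has an eigenvalue $\lambda(\phi)$ with $|\phi-\pi s/L_1|\le M/n^2$.

There are at least $cn^2$ reduced fractions $s/L_1\in[1/3,2/3]$ with $n/4\le L_1\le n/2$, and their mutual distances are at least $4/n^2$. Keeping every $r$th one, for a large constant $r$, proves the lemma. □

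**Theorem 2** *Let $f=\rho+zv$ with $0<\rho<1$. For every fixed $\epsilon\in(0,1)$,*

$$J_n(\epsilon)=\log(1/\rho)\,\frac{n^2}{\log n}\Big(1+O\Big(\frac1{\log n}\Big)\Big).$$

**Proof:** Let $H_j$ be the restriction of $H$ to the $j$th cyclic diagonal. There,

$$T=(\rho+Z_j)\oplus(\rho+Z_{n-j}),\qquad S=\rho+(1-1/n)^2\Pi.$$

So $\det H_j\ge\rho^{2n}/4$, and $H_j$ is similar to $H_{n-j}$. Applying (2) to $\bigoplus_{0\le j\le n/2}H_j$ gives the upper bound.

For the lower bound, let $\sqrt n\le j\le n-\sqrt n$. Summing the geometric series gives

$$(\rho+Z_j)^{-1}=\pm\rho^{-j}uy^T+O(1),\qquad u_r=(-\rho)^{j-1-r},\quad y_r=(-\rho)^r\quad(0\le r<j).$$

Extend $u$ by zero, and let $u',y'$ be the corresponding vectors for the second segment. Then $Su=e_j+o(1)$ and $Su'=e_0+o(1)$. The vectors $y,y'$ are orthogonal, with squared norms $(1-\rho^2)^{-1}+o(1)$. Therefore $ST^{-1}$ has singular values $(1+o(1))(1-\rho^2)^{-1/2}\rho^{-j}$ and $(1+o(1))(1-\rho^2)^{-1/2}\rho^{j-n}$ on this diagonal. Thus $H$ has eigenvalues

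$$\lambda^{(j)}=(1+o(1))(1-\rho^2)\rho^{2j},\qquad\text{uniformly in }j.\tag{5}$$

Take $\Sigma_0=\{\lambda^{(j)}:\sqrt n\le j\le n-2\sqrt n\}$. Its product is at most $\rho^{\,n^2-Mn^{3/2}}$. The first two conditions of Lemma 3 follow from (5).

For $q=O(n^2/\log n)$, Lemma 4 provides a set $\Sigma_1$ of $q+1$ eigenvalues with spacing at least $c/(nq)$. The left side of (3), at its $i$th point, is at least

$$(c/nq)^q\,i!\,(q-i)!\ \ge\ (Mn)^{-q}.$$

So (3) holds whenever $q\log(Mn)\le n^2\log(1/\rho)-Mn^{3/2}$, and Lemma 3 applies. □

### 3.2 Causal Blurs of Arbitrary Width

The last proof used a decoupling into diagonals. We now show that the order $n^2/\log n$ does not depend on it.

Fix integers $1\le\omega_1,\omega_2\le w$. Let $\mathcal U$ be the open convex cone of real arrays $(t_{\mu\nu})_{0\le\mu,\nu\le w}$ such that

$$\operatorname{Re}\big(z^{-\omega_1}v^{-\omega_2}f(z,v)\big)>0\qquad(|z|=|v|=1).\tag{6}$$

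For example, (6) holds if $t_{\omega_1\omega_2}$ exceeds the sum of the moduli of the other coefficients. Such matrices arise when a point spread function with a dominant center is anchored at its corner.

To treat the cluster, we transport Lemma 4 from one point of $\mathcal U$ to almost all points. The tool is the following standard form of Cartan's estimate.

**Lemma 5** *Let $\mathcal B\subset\mathbb R^d$ be a compact convex body and $V\subset\mathbb C^d$ a neighborhood of it. There are $M,c>0$ with the following property. If $\Phi$ is holomorphic on $V$, with $\sup_V|\Phi|\le e^D$ and $\max_{\mathcal B}|\Phi|\ge e^{-D}$, $D>0$, then for all $s>0$,*

$$\operatorname{meas}\{t\in\mathcal B:|\Phi(t)|<e^{-sD}\}\le Me^{-cs}.$$

For $d=1$ this is the minimum modulus theorem [14, Ch. I], applied along a finite chain of discs. For $d>1$, apply it on the segments issuing from a maximum point and integrate in polar coordinates; see also [7].

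**Lemma 6** *For almost every $t\in\mathcal U$, all large $n$, and $1\le q\le cn^2$, $H$ has a set of eigenvalues $\Sigma_1\subset[1/2,2]$ with $q<|\Sigma_1|\le2q$ and*

$$\prod_{\lambda'\in\Sigma_1\setminus\{\lambda\}}|\lambda-\lambda'|\ge n^{-Mq}\qquad(\lambda\in\Sigma_1).$$

**Proof:** Let $\mathcal B\subset\mathcal U$ be a compact convex body containing the array of Lemma 4 with $\rho=1/2$. Countably many such bodies cover $\mathcal U$. Choose a bounded complex neighborhood $V$ of $\mathcal B$ on which $|f|\ge c$ on the torus. The matrix

$$X=n\big((S^TS)^{-1}T^TT-I\big)$$

is holomorphic on $V$, and for real $t$ it is similar to $n(H-I)$. Let $\xi_i$ be its eigenvalues, and let $K=\lfloor cn^2\rfloor$ with $c$ as in Lemma 4. By the Cauchy–Binet formula,

$$\Phi_n(t):=\det\big[\operatorname{tr}X^{i+j}\big]_{0\le i,j<K}=\sum_{|I|=K}\ \prod_{i<j\text{ in }I}(\xi_i-\xi_j)^2.\tag{7}$$

The proof of Lemma 1 shows that, uniformly on $V$, all singular values of $X$ are at most $Mn$, and all but $Mn$ of them are at most $M$. Weyl's inequalities give $\prod_i(1+|\xi_i|)\le e^{Mn^2}$. Since $|\xi_i-\xi_j|\le(1+|\xi_i|)(1+|\xi_j|)$, we obtain $|\Phi_n|\le e^{Mn^4}$ on $V$.

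For real $t$ the terms of (7) are nonnegative. At the array of Lemma 4, one term is at least

$$\prod_{j<K}\big(j!\,(c/n^2)^j\big)^2\ge e^{-Mn^4}.$$

Apply Lemma 5 with $s$ a large multiple of $\log n$. By the Borel–Cantelli lemma, for almost every $t$ we have $\Phi_n(t)\ge n^{-Mn^4}$ for all large $n$.

Write $\Delta(\Sigma)$ for the product of the mutual distances in a set $\Sigma$. We have shown that some $K$ eigenvalues of $H$ have $\Delta\ge n^{-Mn^4}$. All distances are at most $M$, so this remains true after the $O(n)$ points outside $[1/2,2]$ are discarded. Averaging $\log\Delta$ over subsets gives $2q$ of the remaining points with $\Delta\ge n^{-M_1q^2}$.

Now repeatedly delete any point whose distances to the others have product below $n^{-(M_1+1)q}$. After $q$ deletions we would have $\Delta>n^{q^2}$, which is impossible for $q$ points in $[1/2,2]$. So the process stops earlier, at the required set. □

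We turn to the small outliers, which we find at a corner of the image. For $D\subset\mathbb Z^2$, let

$$U_D=[t_{P-P'}],\qquad P\in D+\omega,\quad P'\in D.$$

After identifying $D+\omega$ with $D$, this is a compression of convolution by the function in (6). Hence $\|I-\gamma U_D\|_2\le1-c$ for some $\gamma>0$ independent of $D$. Since $U_D$ is banded, the Neumann series gives three standard facts (cf. [11]):

- $U_D^{-1}$ is uniformly bounded;
- its block between two sets at distance $d$ has norm at most $Me^{-cd}$;
- altering $D$ at distance at least $d$ from the columns of a block changes that block by at most $Me^{-cd}$.

Consider a quadrant and two strips,

$$Q=\{j\ge-\omega_1,\ l<0\},\qquad E=\{j\ge0,\ 0\le l<\omega_2\},\qquad F=\{-\omega_1\le j<0,\ l<0\}.$$

Define the compact *corner operator* $\Gamma:\ell^2(E)\to\ell^2(F)$ by $\Gamma e=(U_Q^{-1}e)|_F$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values.

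**Lemma 7** *Let $t\in\mathcal U$.*

*(a) There is an integer $r$ such that $\sigma_{i+r}\le\sigma_i/2$ for all $i$.*

*(b) If $t_{00}t_{ww}\ne0$, and $f,f_z,f_v$ have no common zero in $\mathbb C^2$, then $\sigma_i\ge e^{-Mi}$ for all $i$.*

**Proof:** (a) We adapt the displacement argument of Beckermann and Townsend [5]. Given $e\in\ell^2(E)$, let $u=U_Q^{-1}e$, and put $u'(j,l)=u(j,l-d)$ on $Q$. For $j\ge0$ and $l<0$, causality gives

$$(t*u')(j,l)=(t*u)(j,l-d)=0.$$

So $e'=U_Qu'$ is supported in $E$. Also $\|e'\|_2\le Me^{-cd}\|e\|_2\le\|e\|_2/2$ for a large fixed $d$. The vector $\Gamma e'$ is $\Gamma e$ with its top $r=\omega_1d$ entries removed. Thus deleting $r$ rows of $\Gamma$ gives $\Gamma$ times an operator of norm at most $1/2$, and (a) follows.

(b) The part of the curve $f=0$ lying over $|z|<1$ is a Riemann surface. Call one of its components *outer* if it contains a point with $|v|>1$. For all but finitely many $z$, the polynomial $f(z,\cdot)$ has $w$ distinct nonzero roots. The number of these roots lying on non-outer components does not depend on $z$.

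Choose $r_0<1$ such that $f\ne0$ for $r_0\le|z|\le1$, $|v|=1$. Over this annulus exactly $\omega_2$ roots lie in $|v|<1$. So the number just defined is at most $\omega_2$. We claim that it is smaller.

Suppose it equals $\omega_2$, and let $f_2=\prod_s(v-v_s(z))$ be the product over the roots on non-outer components. Its coefficients are bounded, so they extend holomorphically to $|z|<1$, and $f=f_1f_2$ with $f_1$ holomorphic. The open mapping theorem, and the absence of zeros on the torus, give $|v_s|<1$. Hence $f_2(z,1)\ne0$ in the disc.

On $|z|=r_0$ it follows that $f_1(z,v)\ne0$ for $|v|\le1$, and that $f_1(\cdot,1)$ has winding number $\omega_1$. Contracting the $v_s$ to zero shows that the holomorphic function $\prod_sf_1(z,v_s(z))$ has winding number $\omega_1\omega_2>0$ on this circle. So it has a zero inside. Then $f_1$ and $f_2$ have a common zero, at which $f,f_z,f_v$ all vanish. This contradiction proves the claim.

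Consequently, over some small closed disc $D_0\subset\{|z|<1\}$ there are $w-\omega_2+1$ distinct nonzero root branches that lie on outer components.

Now let $e$ be a unit vector supported on $\{0\le j<i,\ l=\omega_2-1\}$. Write $U_Q^{-1}e=\Gamma e+u_+$, where $u_+$ is supported in $\{j\ge0,\ l<0\}$. Then

$$t*u_+=\tilde e-\chi\cdot(t*\Gamma e),\tag{8}$$

where $\chi$ is the indicator of $Q+\omega$, and $\tilde e$ consists of $e$ and the rows $\omega_2\le l<w$ of $t*u_+$. The generating function

$$\tilde e(z,v)=\sum_{l=\omega_2-1}^{w-1}e_l(z)v^l$$

is holomorphic for $|z|<1$ and locally bounded, uniformly in $e$ and $i$.

The generating functions of all terms of (8) converge for $|z|<1<|v|$. The left side vanishes on the curve. So $|\tilde e|\le M\|\Gamma e\|_2$ on compact subsets of the curve in that region. By the two-constants theorem on the outer components, there is a fixed $\alpha>0$ such that $|\tilde e|\le M\|\Gamma e\|_2^\alpha$ on the chosen branches over $D_0$. Solving a Vandermonde system of order $w-\omega_2+1$ gives

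$$\max_{D_0}|e_{\omega_2-1}(z)|\le M\|\Gamma e\|_2^\alpha.$$

But $e_{\omega_2-1}$ is a polynomial of degree less than $i$ with unit coefficient norm, so the left side is at least $e^{-Mi}$. Thus $\|\Gamma e\|_2\ge e^{-Mi}$ on the unit sphere of an $i$-dimensional space. □

**Corollary 1** *Under the hypotheses of Lemma 7(b), there is $\delta\in(0,1)$ such that, for large $n$, $H$ has eigenvalues $\lambda^{(i)}$, $\delta n/3\le i\le\delta n$, with $0<\lambda^{(i)}\le e^{-cn}$ and $\lambda^{(i+1)}\le\lambda^{(i)}/4$.*

**Proof:** Take $D=[-\omega_1,n)\times[-\omega_2,n)$, and list the indices in $\Omega$ first. Then

$$U_D=\begin{bmatrix}T&*\\B&*\end{bmatrix},\qquad U_D^{-1}=\begin{bmatrix}*&A\\ *&G\end{bmatrix},\qquad U_D\begin{bmatrix}I&A\\0&G\end{bmatrix}=\begin{bmatrix}T&0\\B&I\end{bmatrix}.$$

The last identity is the matricial coupling of [3]. Since $U_D^{\pm1}$, $A$ and $B$ are bounded, the ordered singular values of $T\oplus I$ and $I\oplus G$ agree up to a constant factor.

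The rows of $G$ lie along the left and bottom edges of the image, and its columns lie along the top and right edges. Separate the rows and columns within distance $n/4$ of the top left corner from the others. By the decay estimates, the two off-diagonal blocks have norm at most $Me^{-c_1n}$. The corner block, padded with zeros, is within $Me^{-c_1n}$ of $\Gamma$.

Therefore each sufficiently small $\sigma_i\ge e^{-c_1n/2}$ is within a fixed factor $M_2$ of a singular value of $TC^{-1}$. By Lemma 7(a), choose $r$ with $\sigma_{i+r}\le\sigma_i/(2M_2^2)$ for all $i$. By Lemma 7(b), choose $\delta$ with $\sigma_{ri}\ge e^{-c_1n/2}$ for $i\le\delta n$. Let $\lambda^{(i)}$ be the square of the singular value matched with $\sigma_{ri}$. □

We can now prove the main theorem.

**Theorem 3** *Let $1\le\omega_1,\omega_2\le w$. For almost every real array $(t_{\mu\nu})_{0\le\mu,\nu\le w}$ satisfying (6), there are $c,M>0$ such that, for every fixed $\epsilon\in(0,1)$ and all large $n$,*

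$$c\,\frac{n^2}{\log n}\le J_n(\epsilon)\le M\,\frac{n^2}{\log n}.$$

*Moreover, if $b$ is standard Gaussian and $x_0=0$, then $\|x_j-x\|_2/\|x\|_2\to1$ in probability, uniformly for $j\le cn^2/\log n$.*

**Proof:** The hypotheses of Lemma 7(b) hold almost everywhere, since the polynomial $f-t_{00}$ has finitely many critical values. Theorem 1 gives the upper bound.

Take $\Sigma_0=\{\lambda^{(i)}:\delta n/3\le i\le2\delta n/3\}$ from Corollary 1. Its product is at most $e^{-cn^2}$, and $\lambda_{\min}(H)\le e^{-cn}\min\Sigma_0$. Take $\Sigma_1$ from Lemma 6 with $q=\lceil c'n^2/\log n\rceil$. For small $c'$, (3) holds, and Lemma 3 completes the proof. □

## 4 Absolutely Summable Generating Sequences

In the full class allowed by [8], even the factor $\log n$ can be lost, and one nonzero winding number is enough.

**Theorem 4** *Let $\mathcal G\subset\mathcal W$ be the open set of complex zero-free functions with $\omega\ne(0,0)$. There is a dense $G_\delta$ subset of $\mathcal G$ on which, for infinitely many $n$, $T$ is nonsingular and $J_n(1-1/n)=n^2$.*

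**Proof:** Consider the following condition on $f$: $T$ and $S$ are nonsingular, $H$ has simple spectrum, and

$$\lambda_*\mathcal L(\Sigma)/\min\Sigma<1/(2n),\tag{9}$$

where $\lambda_*$ is the least eigenvalue and $\Sigma$ consists of the others. This condition is open, and by Lemma 2 it implies $J_n(1-1/n)=n^2$. By Baire's theorem, it suffices to achieve it near any given banded $f\in\mathcal G$, for arbitrarily large $n$.

*Step 1: making $T$ singular.* By symmetry assume $\omega_1<0$. Write $f=z^{\omega_1}v^{\omega_2}e^{h_++h_-}$, where $h_+\in\mathcal W$ contains the terms with $\mu\ge0$ and $h_-\in\mathcal W$ the rest. Then $g=e^{-h_+}$ has only terms with $\mu\ge0$, while $fg$ has only terms with $\mu<0$.

Let $g_0$ be a long truncation of $g$. For a suitable $d$ and all large $n$, the coefficients of $u=v^dg_0$ lie in $\Omega$. The part $r$ of $fu$ with indices in $\Omega$ satisfies $\|r\|\le\|f\|\,\|g-g_0\|$, and $\|1/u\|\le2\|1/g\|$. So $f-r/u$ is arbitrarily close to $f$, and its BTTB matrix annihilates $u$. Fix such an $n\ge3$, large enough that $S$ is nonsingular throughout a fixed neighborhood of $f$.

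*Step 2: making the spectrum simple.* For $u\ne0$, the map $T\mapsto Tu$ from BTTB matrices to $\mathbb C^{n^2}$ is onto. Indeed, a vector orthogonal to its range has zero cross-correlation with $u$, and Laurent polynomials have no zero divisors. Hence the pairs $(T,u)$ with $u\ne0$ and $Tu=0$ form a vector bundle over $\mathbb C^{n^2}\setminus\{0\}$, which is a connected real-analytic manifold. The discriminant of $\det(\lambda S^*S-T^*T)$ is real-analytic on it. So it is nonzero on a dense set, provided it is nonzero at one point.

To find such a point, let $\zeta^n=i$. Let $E_1$ be the Hermitian Toeplitz matrix with $t_1=\zeta$, $t_{1-n}=-(n-1)\zeta$, and no other nonzero diagonals except the conjugates of these. Its T. Chan approximation is zero.

A multiple eigenvalue $\lambda$ of $E_1$ would have an eigenvector $(\zeta^ry_r)$ with $y_0=0$. The relations $y_{r-1}+y_{r+1}=\lambda y_r$ let us take $y_1=1$ and all $y_r$ real. The first row would then give $1=i(n-1)y_{n-1}$, which is impossible.

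So $E_2=E_1\otimes I+\delta I\otimes E_1$ has simple spectrum for small $\delta>0$. Its trace is zero, so its least eigenvalue $\lambda_0$ is negative. The singular matrix $T=E_2-\lambda_0I$ has $S=|\lambda_0|I$, and its $H=T^2/\lambda_0^2$ has simple spectrum.

*Step 3.* By Step 2, we can perturb the function from Step 1 so that $T$ stays singular and $H$ has simple spectrum. Now add a small nonzero constant to it. Then $T$ becomes nonsingular. As the constant tends to zero, $\lambda_*\to0$, while the other eigenvalues tend to distinct positive limits. This gives (9). □

The winding hypothesis cannot be dropped. If $\omega=(0,0)$, write $f=e^h$. By the classical theory in [6, Ch. 8], the four quarter-plane Toeplitz operators of $e^{sh}$ are Fredholm for every complex $s$. They are invertible at $s=0$, and hence off a discrete set. When all four are invertible, Kozak's theorem [6, Ch. 8] shows that $\kappa(T)$ is bounded for large $n$. So $J_n(\epsilon)$ is bounded on an open dense set of functions with zero winding numbers.

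## 5 Problems with Two or More Blocks

A generic second block removes the obstruction, even if each block separately has zeros or nonzero winding. Here the image may be $m$-by-$n$. Let the stencils be supported in $|\mu|,|\nu|\le w$, with $w\ge1$, and put

$$p_i(z,v)=\sum t^{(i)}_{\mu\nu}z^{w-\mu}v^{w-\nu}.$$

Resultants of this kind are used in multichannel deconvolution [13]. We form them with degree $2w$ in the eliminated variable.

**Theorem 5** *Let $k\ge2$. Suppose that $f^{(1)}$ and $f^{(2)}$ have no common zero on the torus, and that each of $\operatorname{Res}_z(p_1,p_2)$ and $\operatorname{Res}_v(p_1,p_2)$ has $8w^2$ distinct nonzero roots. Then, for large $m$ and $n$, the singular values of $T$, $R$ and $C$ lie in a fixed interval $[c,M]$. Hence PCG with either preconditioner needs $O(1+\log(1/\epsilon))$ steps.*

*The hypotheses hold for almost all real, and almost all complex, stencils. The conclusion holds on an open dense subset of $\mathcal W^k$.*

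**Proof:** It suffices to prove lower bounds for the first two blocks. We use limit operators [15].

The common zeros of $p_1,p_2$ in $\mathbb P^1\times\mathbb P^1$ project onto the roots of the two resultants. By Bézout's theorem, they are $8w^2$ simple points $(z_s,v_s)$, with distinct nonzero $z_s$ and distinct nonzero $v_s$. So $(p_1,p_2)$ is the ideal of these points in $\mathbb C[z,v]$.

Let $D$ be the plane, a coordinate half-plane or a quadrant. Let $u$ be bounded and supported in $D$, with $t^{(1)}*u=t^{(2)}*u=0$ on $D$. We claim that $u=0$.

For the plane, Wiener's lemma gives $g_1f^{(1)}+g_2f^{(2)}=1$ with $g_i\in\mathcal W$, and the claim follows. Otherwise, by symmetry, let $D=\{j\ge j_*,\ l\ge0\}$ with $j_*\ge-\infty$. For finite $j_0\ge j_*$, the functional $z^av^d\mapsto u_{j_0-w+a,\,d-w}$ annihilates the ideal. Hence

$$u_{j_0-w+a,\,d-w}=\sum_sc_sz_s^av_s^d\qquad(a,d\ge0).$$

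The left side vanishes for $d=0$, and the $z_s$ are distinct, so all $c_s=0$. This proves the claim.

It follows that $\|Tu\|_\infty\ge c\|u\|_\infty$ for large $m,n$. Otherwise, normalize a sequence of counterexamples and translate a point of maximum modulus to the origin. A pointwise limit of a subsequence would contradict the claim.

To pass to the 2-norm (cf. [1]), let $\psi_P=e^{-\delta\operatorname{dist}(P,\cdot)}$. Bandedness gives $\|T(\psi_Pu)-\psi_PTu\|_\infty\le M\delta\|\psi_Pu\|_\infty$. For small fixed $\delta$, we get $|u_P|\le M\|\psi_PTu\|_2$. Squaring and summing over $P$ gives $\|u\|_2\le M\|Tu\|_2$.

The same argument applies to convolution on a cylinder, which is within $O(1/n)$ of $c_1(T^{(i)})$. This bounds $R$ from below. The bound for $C$ follows from the absence of common zeros on the torus.

The resultant condition says that a certain polynomial in the coefficients does not vanish. It is satisfied by

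$$p_1=\prod_{r=1}^{2w}(v-2^rz),\qquad p_2=\prod_{s=1}^{2w}(zv-3^s),$$

whose common zeros have $z^2=3^s/2^r$ and $v=2^rz$. So it holds almost everywhere. Given this condition, the scaling $t_{\mu\nu}\mapsto\tau^\mu t_{\mu\nu}$ moves all common zeros off the torus for all but finitely many $\tau>0$. By Fubini's theorem, the torus condition also holds almost everywhere.

Finally, banded stacks are dense in $\mathcal W^k$. The conclusion defines an open set, since $T^{(i)}$, $c_1(T^{(i)})$ and $c_2(T^{(i)})$ all have norm at most $\|f^{(i)}\|$. □

Together with [8, Lemma 4], this gives the $O(m)$ outlier bound for the Level-1 preconditioner for generic stacks, without the positivity assumption of [8, Theorem 3].

## 6 Final Comments

The clustering theorems of [8] are not affected by these results. What fails is the passage from the number of outliers to the number of steps. By Theorem 1, for one banded block it can fail only when $\kappa(T)$ is not polynomially bounded. Tikhonov regularization with the identity and a fixed parameter restores a bounded count.

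For banded $f$, the loss is caused by the weights in T. Chan's approximation. With the unweighted periodic (Strang) circulant, $H-I$ has rank $O(n)$, so PCG terminates in $O(n)$ steps. In Theorems 2 and 3, these two circulants differ by only $O(1/n)$ in norm, yet their iteration counts differ by a factor of order at least $n/\log n$.

All statements are asymptotic and assume exact arithmetic. Theorem 3 does not cover noncausal stencils or the case where only one winding number is nonzero, and it does not identify the constant. For causal zero-free $f$ with $t_{00}\ne0$, (2) gives

$$\limsup_{n\to\infty}\frac{J_n(\epsilon)\log n}{n^2}\le2\log\frac{\mathcal M(f)}{|t_{00}|},$$

where $\mathcal M(f)$ is the Mahler measure of $f$. The two-pixel blur attains half of this bound, because its diagonals come in identical pairs. We do not know whether equality holds for almost every array in $\mathcal U$.
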